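# Non-Stationary Limits and a Parabolic Step-Size Barrier for the Second-Order SAV-E Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed SF-SAV-E scheme of Chen, Liu, Xie, and Yuan discretizes second-order flows with a scalar auxiliary variable (SAV). It dissipates a modified energy for every time step, and it approaches stationary points of the Ginzburg–Landau energy under a ratio-control hypothesis. We show that this hypothesis cannot be dropped for any relaxation weight in $[0,1)$: the iterates can converge to a non-stationary point. With constant damping $\eta$ and interface width $\varepsilon$, such data exist for every fixed step with $K_0\eta\varepsilon^2\le\tau\le\varepsilon/K_0$, where $K_0$ is a large constant. This holds on all sufficiently large periodic squares for a truncated potential, and on all sufficiently large annuli for the quartic potential. A second example, which needs a large initial step and a small energy shift, covers the adaptive algorithm with damping $\alpha/t$ and zero initial velocity. For a truncated potential, constant damping, and relaxation weight at least $1/2$, the best step bound that guarantees a stationary limit point on all periodic squares has exact order $\eta\varepsilon^2$.

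**Key words.** second-order flow, scalar auxiliary variable, step-size restriction, stagnation, Ginzburg–Landau energy

**MSC codes.** 65M12, 65K10, 35L71

## 1. Introduction

Equilibria of phase-field models are stationary points of a free energy. The basic example is the Ginzburg–Landau (GL) energy

$$E(u)=\int_\Omega\Big(\frac12|\nabla u|^2+\frac1{\varepsilon^2}F(u)\Big)dx,\qquad F(u)=\frac14(u^2-1)^2 .$$

Its stationary points solve $\mu(u):=-\Delta u+\varepsilon^{-2}f(u)=0$, where $f=F'$. One way to compute them is to follow the second-order flow

$$\partial_{tt}u+\eta(t)\,\partial_tu=-\mu(u),$$

with $\eta$ a positive constant or $\eta(t)=\alpha/t$. With inertia, an explicit treatment of the potential is linearly stable at $u=\pm1$ for time steps of order $\varepsilon$. The gradient flow needs steps of order $\varepsilon^2$.

The SAV method [11] and its relaxed form [6] give linear schemes that dissipate a modified energy with no step restriction. The steady states of the classical SAV scheme solve a modified equation [1]. Liu, Shen, and Zhang [9] avoided this defect by building the auxiliary variable from the full energy, and Chen, Liu, Xie, and Yuan [2] extended their construction to second-order flows. For the resulting SF-SAV-E algorithm, [2] proves that a subsequence of the iterates converges in $H^1$ to a stationary point of the GL energy. That theorem allows arbitrary bounds on the time step. It assumes, however, that the scalar ratio multiplying $\mu$ eventually stays in a compact subset of $(0,2)$. This *ratio-control hypothesis* is supported there by numerical evidence.

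Related convergence results for energy-based methods with momentum also need a lower bound on the auxiliary variable. Liu and Tian [8] derive one for small steps, and Zhang, Zhang, and Lin [13] assume one in their general stationarity theorem. On the negative side, the classical SAV scheme loses pointwise monotonicity at large steps [7], and convex–concave splitting slows interfaces down [3]. These results do not decide whether a relaxed full-energy scheme can stop at a non-stationary point, or at which step sizes.

We show that it can, even far below the linear stability limit. For constant damping, every relaxation weight, and every fixed step with

$$K_0\,\eta\varepsilon^2\le\tau\le\varepsilon/K_0,$$

a circular interface can freeze permanently instead of collapsing (Theorem 3.4). The domain must be large. The result holds for an open set of data on a periodic square if $F$ is truncated outside $[-3,3]$, and for radial data on an annulus with the quartic potential itself. For a truncated potential and relaxation weight at least $1/2$, the order $\eta\varepsilon^2$ is optimal (Theorem 4.1). The scheme without an auxiliary variable is already energy stable for steps of that order. In this worst-case sense, SAV-E gains at most a constant factor.

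The failure is caused by inertia. The modified energy pays for the term $\frac12\|v^{n+1}-v^n\|^2$ at every step, although this term does not damp a long-wave oscillation. A small oscillation in the bulk therefore uses up nearly all of the modified energy, and too little remains to move the interface.

A second construction treats the setting of the computations in [2]: a periodic box, the quartic potential, adaptive steps, damping $\alpha/t$, and zero initial velocity. If the initial step is large and the energy shift is small, a trigonometric datum near the global minimizer converges to a non-stationary state of higher energy (Theorem 3.5).

Section 2 recalls the scheme and gives a sufficient step-size condition. Section 3 presents the two constructions, Section 4 derives the threshold, and Section 5 lists what remains open. Theorem 3.5 is proved in the Appendix.

## 2. SF-SAV-E scheme for the GL model

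### 2.1. Formulation and energy identities

The domain $\Omega$ is a periodic cube of dimension $d\le3$, or a planar annulus with Neumann boundary conditions. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_{-1}$ for the norms of $L^2$, $H^1$, and the dual of $H^1$. Besides the quartic potential, we use the customary truncation [12].

**Assumption 2.1 (Truncated potential).** $F\in C^2(\mathbb R)$ equals $\frac14(u^2-1)^2$ on $[-3,3]$ and satisfies $F(u)\ge u^2$ elsewhere. Both $|F''|$ and the Lipschitz constant of $F''$ are at most $L$.

Continuing the quartic by its second-order Taylor polynomials at $\pm3$ gives $L=26$.

Fix an energy shift $C>0$ and a relaxation weight $\vartheta\in[0,1)$. Put

$$\mu^n=\mu(u^n),\qquad s_n=\sqrt{E(u^n)+C},\qquad \gamma_n=\tau_{n+1}\,\eta(\tau_1+\dots+\tau_{n+1}).$$

Starting from $(u^0,v^0)\in H^1\times L^2$ and $r_0=s_0$, the scheme of [2] for the GL model reads

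$$\begin{aligned}
&v^{n+1}-v^n+\gamma_nv^{n+1}-\tau_{n+1}^2\Delta v^{n+1}=-\tau_{n+1}a_n\mu^n,\\
&\delta^n:=u^{n+1}-u^n=\tau_{n+1}v^{n+1},\\
&a_n=\frac{\tilde r_{n+1}}{s_n},\qquad \tilde r_{n+1}=r_n+p_n,\qquad p_n=\frac{\langle\mu^n,\delta^n\rangle}{2s_n}.
\end{aligned}\tag{2.1}$$

Define

$$D_n=\gamma_n\|v^{n+1}\|^2+\|\nabla\delta^n\|^2+\tfrac12\|v^{n+1}-v^n\|^2 .$$

With the relaxation parameter selected in [2, Section 2.4], the relaxation step becomes

$$r_{n+1}=\max\Big\{\tilde r_{n+1},\ \min\Big\{s_{n+1},\sqrt{\tilde r_{n+1}^2+p_n^2+\vartheta D_n}\Big\}\Big\}.\tag{2.2}$$

In particular, $r_{n+1}\ge\max\{\tilde r_{n+1},0\}$.

The adaptive rule has parameters $0<\tau_{\min}\le\tau_0\le\tau_{\max}$, $\rho>1$, and $I_{\rm thr}\in(0,1)$. With $I_n=r_n/s_n$, it sets

$$\tau_{n+1}=\begin{cases}\max\{I_n\tau_n,\tau_{\min}\},&I_n<I_{\rm thr},\\ \min\{\rho\tau_n,\tau_{\max}\},&I_n\ge I_{\rm thr}.\end{cases}$$

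The fixed-step scheme is the case $\tau_{\min}=\tau_{\max}$. The ratio-control hypothesis concerns the sequence $a_n$.

With $\tau=\tau_{n+1}$, $\mathcal A=1+\gamma_n-\tau^2\Delta$, and $q=\mu^n/s_n$, the solution of (2.1) is

$$\tilde r_{n+1}=\frac{2r_n+\tau\langle q,\mathcal A^{-1}v^n\rangle}{2+\tau^2\langle q,\mathcal A^{-1}q\rangle},\qquad v^{n+1}=\mathcal A^{-1}(v^n-\tau\tilde r_{n+1}q).\tag{2.3}$$

Thus one step depends continuously on $(u^n,v^n,r_n,\tau,\gamma_n)$.

Measuring space and time in units of $\varepsilon$ replaces $(\varepsilon,\tau,\eta,C)$ by $(1,\tau/\varepsilon,\varepsilon\eta,\varepsilon^{2-d}C)$ and leaves $\alpha$ unchanged. All proofs are therefore written for $\varepsilon=1$.

We denote the square root of the modified energy by

$$M_n=\big(r_n^2+\tfrac12\|v^n\|^2\big)^{1/2},$$

and we set $\mathcal R_n=E(u^{n+1})-E(u^n)-\langle\mu^n,\delta^n\rangle$ and $h_n=\tau_{n+1}^2/(1+\gamma_n)$. Part (i) and the first inequality in part (ii) below are the stability result of [2].

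**Lemma 2.2 (One-step estimates).** *The following statements hold.*

*(i) $M_n^2=\tilde r_{n+1}^2+p_n^2+\frac12\|v^{n+1}\|^2+D_n$.*

*(ii) $M_n^2-M_{n+1}^2\ge(1-\vartheta)D_n$, with equality if $M_n\le s_{n+1}$. If $\tilde r_{n+1}\ge0$, then also $M_n^2-M_{n+1}^2\le D_n+p_n^2$.*

*(iii) $s_{n+1}^2=s_n^2+2s_np_n+\mathcal R_n$, and hence $s_{n+1}-s_n\le p_n+\mathcal R_n/(2s_n)$.*

*(iv) $|a_n|\,\|\mu^n\|_{-1}\le(1+2h_n^{-1/2})\sqrt{D_n}$.*

*Proof.* Testing (2.1) with $v^{n+1}$ gives

$$\tfrac12\|v^{n+1}\|^2-\tfrac12\|v^n\|^2+D_n=-2\tilde r_{n+1}p_n=r_n^2-\tilde r_{n+1}^2-p_n^2,$$

which is (i). By (i), the square root in (2.2) is at most $M_n$. It bounds $r_{n+1}$ from above, and equals $r_{n+1}$ when $M_n\le s_{n+1}$. Together with $r_{n+1}\ge\tilde r_{n+1}$, this proves (ii). Part (iii) follows from the definitions and the concavity of the square root. For (iv), the left-hand side of the first equation in (2.1) has dual norm at most $(\sqrt2+\sqrt{\gamma_n}+\tau_{n+1})\sqrt{D_n}$. ∎

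### 2.2. A sufficient step-size condition

The next proposition is the elementary half of the threshold. The relaxation absorbs the Taylor remainder, as in the exact-tracking condition of [13].

**Proposition 2.3 (Convergence for small steps).** *Suppose that Assumption 2.1 holds, $\eta$ is constant, $\vartheta\in[\frac12,1)$, and $\tau_{\max}\le2\vartheta\eta\varepsilon^2/L$. Then, for all data, $\{u^n\}$ is relatively compact in $H^1$ and all its limit points are stationary.*

*Proof.* The assumptions give

$$\mathcal R_n\le\tfrac12\|\nabla\delta^n\|^2+\tfrac L2\tau_{n+1}^2\|v^{n+1}\|^2\le\vartheta D_n .$$

If $e=r_n-s_n\ge0$, then $\tilde r_{n+1}^2=(s_n+e+p_n)^2\ge s_n^2+2s_np_n$. By Lemma 2.2(iii), the square root in (2.2) is then at least $s_{n+1}$. Induction yields $s_n\le r_n\le M_0$ for all $n$, so $\{u^n\}$ is bounded in $H^1$.

Since $D_n\to0$, we have $\|\delta^n\|_1\to0$ and $p_n\to0$. Hence $\liminf a_n\ge1$, and Lemma 2.2(iv) gives $\|\mu^n\|_{-1}\to0$. The conclusion follows from Rellich's theorem and the identity $u^n=(1-\Delta)^{-1}(\mu^n+u^n-f(u^n))$. ∎

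## 3. Convergence to non-stationary points

In Sections 3.1–3.3, Assumption 2.1 is in force and $\tau,\eta$ are constant. The domain $\Omega_R$ is the periodic square $[-2R,2R]^2$ or the annulus $\{R/2<|x|<2R\}$. In the units $\varepsilon=1$ we write

$$K=\tau/\eta,\qquad \gamma=\tau\eta=\tau^2/K .$$

Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $\vartheta$ and $L$.

### 3.1. Freezing of a circular interface

Let $G(t)=\int_0^t\sqrt{2F}$ and $\sigma=G(1)-G(-1)=2\sqrt2/3$. The energy of a circular interface of radius $R$ is approximately

$$B=2\pi\sigma R .$$

Fix $\chi\in C_c^\infty((\frac12,2);[0,1])$ with $\chi=1$ on $[\frac34,\frac54]$, and define

$$\xi(x)=\chi\Big(\frac{|x|}R\Big)\frac x{|x|},\qquad J(u)=\int\xi\cdot\nabla G(u)\,dx=-\int G(u)\operatorname{div}\xi\,dx .$$

The inequality $J\le E$ is the Modica–Mortola bound [10], and $E-J$ is a relative energy of the kind used in [4]. We consider the closed sets

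$$\mathcal N_\kappa=\{u\in H^1:\ J(u)\ge(1-\kappa)B,\ \ E(u)\le(1+\kappa)B\}.$$

**Proposition 3.1 (Basic estimates near a circular interface).**

*(i) For all $u,w\in H^1$,*

$$\|\mu(u)\|_{-1}\lesssim\sqrt{E(u)},\qquad \big|\sqrt{E(u+w)}-\sqrt{E(u)}\big|\lesssim\|w\|_1,$$

$$|J(u+w)-J(u)|\lesssim R^{-1}\big(\sqrt{E(u)}+\|w\|\big)\|w\|.$$

*(ii) There is $\kappa\in(0,\frac18]$ such that, for all large $R$,*

$$\|\mu(u)\|_{-1}\gtrsim R^{-1/2}\qquad\text{for all }u\in\mathcal N_{2\kappa}.$$

*Proof.* From $F\ge0$ and $F''\le L$ we get $f^2\le2LF$. Thus $\sqrt{2F}$ is Lipschitz, and part (i) follows because $|\operatorname{div}\xi|\lesssim1/R$. In particular, if $E(u)\le2B$ and $\|w\|_1\le1$, adding $w$ changes $E$ and $J$ by $O(\sqrt R)=o(B)$.

For part (ii), put $w=(1-\Delta)^{-1}\mu(u)$, so that $\|w\|_1=\|\mu(u)\|_{-1}$. We may assume $\|w\|_1\le1$. Then $\tilde u=u-w\in\mathcal N_{3\kappa}$ for large $R$, and

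$$\mu(\tilde u)=w+f(\tilde u)-f(u),\qquad \|\mu(\tilde u)\|\le(1+L)\|w\|.$$

Hence $\tilde u\in H^2_{\rm loc}$. Choose $\tilde\chi\in C_c^\infty((\frac12,2))$ equal to one near $\operatorname{supp}\chi$, and let $V(x)=\tilde\chi(|x|/R)\,x$. With $e=\frac12|\nabla\tilde u|^2+F(\tilde u)$, integration by parts gives the Pohozaev identity

$$-\langle\mu(\tilde u),V\cdot\nabla\tilde u\rangle=\int\big(e\operatorname{div}V-\nabla\tilde u\cdot(\nabla V)\nabla\tilde u\big)\,dx .\tag{3.1}$$

The integrand equals $2F(\tilde u)$ on $\omega=\operatorname{supp}\xi$ and is $O(e)$ elsewhere. Since $J(\tilde u)\le\int_\omega e$, we have $\int_{\Omega_R\setminus\omega}e\le6\kappa B$. By the Cauchy–Schwarz inequality,

$$\int_\omega2F(\tilde u)\,dx\ge\frac{J(\tilde u)^2}{2E(\tilde u)}\ge\frac B8 .$$

For small $\kappa$, the right-hand side of (3.1) is therefore at least $B/16$. The left-hand side is $O(R\sqrt B\,\|w\|)$, which proves (ii). ∎

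From now on $\kappa$ is fixed. The next lemma shows that the iterates cannot leave $\mathcal N_\kappa$ once the modified energy is small.

**Lemma 3.2 (Freezing).** *There is $c_1=c_1(\vartheta,L)\in(0,1]$ with the following property. Let $\tau\le1\le K$, and let $R$ be sufficiently large in terms of $\tau,\eta,C,\vartheta,L$. If*

$$u^m\in\mathcal N_{\kappa/2}\qquad\text{and}\qquad KM_m^2\le c_1B$$

*for some $m$, then $u^n\in\mathcal N_\kappa$ for all $n\ge m$, $M_n\to0$, and $u^n$ converges in $H^1$ to a non-stationary point.*

*Proof.* The definition of $D_n$ gives

$$\|\delta^n\|_1^2\le KD_n .\tag{3.2}$$

Let $N=\lceil1/(\gamma\tau^2)\rceil$. Consider a block of steps $j\le n<j+N$ with $j\ge m$ and $u^j\in\mathcal N_\kappa$, and let $\mathcal D=\sum D_n$. Sums without limits run over this block. We first show that

$$\mathcal D\gtrsim NM_j^2/R^2,\tag{3.3}$$

with a constant independent of $\tau$ and $\eta$.

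We may assume $M_j>0$ and $\mathcal D\le NM_j^2/R^2$. Write $O_*$ for bounds whose constants also depend on $\tau,\eta$. By (3.2) and Proposition 3.1(i), both $\|\delta^n\|_1$ and $|p_n|$ are $O_*(M_j/R)$ in the block. Moreover,

$$\|v^j\|\le3\sqrt{\mathcal D/\gamma},\qquad \|v^{j+N}\|\le\sqrt{\mathcal D/\gamma}.\tag{3.4}$$

Since $M_j^2\le B$, all iterates of the block lie within $O_*(R^{-1/2})$ of $u^j$ in $H^1$. Using $r_{n+1}\ge r_n+p_n$, we obtain for large $R$

$$\tilde r_{n+1}\ge M_j-\|v^j\|-\sum|p_i|\ge M_j/2,\qquad s_n^2\le2B .$$

Thus $a_n\gtrsim M_j/\sqrt R$ throughout the block.

Let $\bar u=\sum a_nu^n/\sum a_n$, which lies in $\mathcal N_{2\kappa}$ for large $R$. When $\mu^n$ is expanded about $\bar u$, the linear terms cancel in the weighted average. The embedding $H^1(\Omega_R)\subset L^4(\Omega_R)$ is uniform for $R\ge1$, so

$$\Big\|\frac{\sum a_n\mu^n}{\sum a_n}-\mu(\bar u)\Big\|_{-1}\le\frac L2\max_n\|u^n-\bar u\|_{L^4}^2=O_*(R^{-1}).$$

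For large $R$, Proposition 3.1(ii) now gives $\|\sum a_n\mu^n\|_{-1}\gtrsim NM_j/R$.

On the other hand, summing (2.1) over the block and using (3.4), $\gamma\le\tau^2$, and $1/\gamma\le\tau^2N$, we find

$$\tau\Big\|\sum a_n\mu^n\Big\|_{-1}\le4\sqrt{\mathcal D/\gamma}+\sqrt{\gamma N\mathcal D}+\tau\sqrt{N\mathcal D}\le6\tau\sqrt{N\mathcal D}.$$

The two bounds prove (3.3).

Lemma 2.2(ii) gives $\mathcal D\lesssim M_j(M_j-M_{j+N})$. Combining this with (3.2) and (3.3) yields

$$\sum\|\delta^n\|_1\le\sqrt{KN\mathcal D}\lesssim\sqrt K\,R\,(M_j-M_{j+N}).\tag{3.5}$$

Suppose that $n_1>m$ is the first index with $u^{n_1}\notin\mathcal N_\kappa$. Summing (3.5) over the blocks with $j=m,m+N,\dots$ and $j<n_1$, we get

$$\sum_{n=m}^{n_1-1}\|\delta^n\|_1\lesssim\sqrt K\,RM_m\le R\sqrt{c_1B}.$$

Each increment has norm at most $\sqrt K M_m\le\sqrt B$. Proposition 3.1(i) therefore gives

$$|J(u^{n_1})-J(u^m)|\lesssim\sqrt{c_1}\,B .$$

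For $m\le n<n_1$ we also have $s_n^2\ge B/2$, $p_n\le r_{n+1}-r_n$, and $\mathcal R_n\le LKD_n/2$. As in [8], we sum the estimate of Lemma 2.2(iii) and obtain

$$s_{n_1}-s_m\le M_m+O\big(KM_m^2/\sqrt B\big)\lesssim\sqrt{c_1B}.$$

For small $c_1$ and large $R$, these two bounds imply $u^{n_1}\in\mathcal N_\kappa$, a contradiction.

Thus (3.3) and (3.5) hold for every block. The first shows that $M_n\to0$ geometrically. The second shows that $u^n$ converges in $H^1$. The limit lies in $\mathcal N_\kappa$ and is not stationary, by Proposition 3.1(ii). ∎

### 3.2. Loss of modified energy through a bulk oscillation

Consider two long-wave modes in the phase $u=1$, with amplitudes $z\in\mathbb R^2$. As long as the interface has not moved, the energy divided by $B$ is approximately $1+|z|^2$. This leads to the reduced scheme

$$\begin{aligned}
&y_{n+1}-y_n+\gamma y_{n+1}=-2\tau\tilde r_{n+1}g_n,\qquad z_{n+1}=z_n+\tau y_{n+1},\\
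&s_n=\sqrt{1+|z_n|^2},\qquad g_n=z_n/s_n,\qquad \tilde r_{n+1}-r_n=p_n=\tau g_n\cdot y_{n+1}.
\end{aligned}\tag{3.6}$$

Here $r_0=s_0$, and (2.2) is used with $D_n=\gamma|y_{n+1}|^2+\frac12|y_{n+1}-y_n|^2$. Parts (i) and (ii) of Lemma 2.2 hold with $M_n^2=r_n^2+\frac12|y_n|^2$, by the same proof.

**Lemma 3.3 (Loss of modified energy).** *Let $1/\tau$ and $K$ be sufficiently large in terms of $\vartheta$. Put $\beta=K^{-9/10}$, $z_0=(\sqrt\beta,0)$, and $y_0=(0,\sqrt\beta)$. Then there is an index $N$ such that the solution of (3.6) satisfies*

$$M_N\le K^{-11/20},\qquad |z_N|^2\le K^{-11/20},\qquad \max_{n\le N}|z_n|^2\le\tfrac12 .$$

*Proof.* Define

$$X_n=|z_n|^2,\qquad k_n=\tfrac12|y_n|^2,\qquad T_n=k_n/M_n,\qquad H_n=X_n+T_n .$$

Let $\nu\in(0,\frac14)$ be a small number, to be fixed in terms of $\vartheta$. Until it is fixed, all implied constants are absolute. Assume that $\tau\le\nu$ and that $K$ is large in terms of $\nu$. Let $N\ge1$ be the first index at which one of the conditions

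$$M_n\ge K^{-11/20},\qquad H_n\le\nu M_n,\qquad n\gamma\le1\tag{3.7}$$

fails. We will show that the last two still hold at $n=N$. Note that $M_n\le M_0\le2$.

*Step 1: persistence of the oscillation.* The force in (3.6) is parallel to $z_n$, so

$$\det(z_{n+1},y_{n+1})=\det(z_n,y_{n+1})=\frac{\det(z_n,y_n)}{1+\gamma}.$$

For $n<N$ this implies

$$H_n\ge|z_n||y_n|\ge\beta/3,\qquad \gamma=\tau^2/K\le\nu\tau^2H_n\le\nu\tau^2M_n .\tag{3.8}$$

*Step 2: one-step expansions.* Fix $n<N$ and abbreviate $M=M_n$, $H=H_n$. Since $|\tilde r_{n+1}|\le M$, we have $|y_{n+1}|\lesssim\sqrt{MH}$ and $|p_n|\lesssim\tau\sqrt M\,H$. Also $r_n=\sqrt{M^2-k_n}=M(1+O(\nu))$ and $s_n=1+O(\nu)$. With (3.8), it follows that

$$\begin{aligned}
&\tilde r_{n+1}=M(1+O(\nu)),&&y_{n+1}-y_n=-2\tau M\big(z_n+O(\nu\sqrt H)\big),\\
&D_n=2\tau^2M^2\big(X_n+O(\nu H)\big),&&p_n^2\lesssim\nu\tau^2M^2H,\qquad |k_{n+1}-k_n|\lesssim\tau MH .
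\end{aligned}\tag{3.9}$$

Put $\ell_n=\log(M_n/M_{n+1})$. Lemma 2.2(ii) gives $0\le\ell_n\lesssim\tau^2H$. In particular, $M_{n+1}\ge M/2$ and $H_{n+1}\lesssim H$. The same lemma gives

$$\ell_n=(1-\vartheta)\tau^2X_n+e_n+O(\nu\tau^2H),\tag{3.10}$$

where $e_n=0$ if $M\le1$, and $e_n=\ell_n-(1-\vartheta)D_n/(2M^2)\in[0,\ell_n]$ if $M>1$. Because $M_n$ is nonincreasing and $M_0\le2$, we have $\sum_{n<N}e_n=O(1)$.

*Step 3: equipartition.* The quantity $W_n=\tau z_n\cdot y_n/M_n$ is $O(\nu)$ for $n\le N$. From (3.9) and the identity

$$z_{n+1}\cdot y_{n+1}-z_n\cdot y_n=2\tau k_{n+1}+z_n\cdot(y_{n+1}-y_n),$$

we obtain

$$W_{n+1}-W_n=2\tau^2(T_n-X_n)+O(\nu\tau^2H).$$

Let $S=\sum_{n<N}\tau^2H_n$. Summation shows that $\sum_{n<N}\tau^2X_n=S/2+O(\nu S+1)$. By (3.10),

$$\log\frac1{M_N}=\frac{1-\vartheta}2\,S+O(\nu S+1).\tag{3.11}$$

*Step 4: growth of the oscillation.* Set $\Psi(M,k)=M-\sqrt{M^2-k}$ and

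$$U_n=s_n-1-\frac\tau2g_n\cdot y_n,\qquad Y_n=U_n+\Psi(M_n,k_n).$$

The last term of $U_n$ is modeled on the modified Hamiltonian of the symplectic Euler method [5]. For $n\le N$ we have $Y_n=\frac12H_n(1+O(\nu))$.

The third derivatives of $\sqrt{1+|z|^2}$ are $O(|z|)$. The trapezoidal rule therefore gives $s_{n+1}-s_n=\frac\tau2(g_n+g_{n+1})\cdot y_{n+1}+O(\tau^3H^2)$. Hence

$$\begin{aligned}
U_{n+1}-U_n&=\frac\tau2g_n\cdot(y_{n+1}+y_n)+O(\tau^3H^2)\\
&=-\frac{k_{n+1}-k_n}{2\tilde r_{n+1}}+O(\nu\tau^2H^2).
\end{aligned}\tag{3.12}$$

In the second line we multiplied (3.6) by $\frac12(y_{n+1}+y_n)$ and used $\gamma\le\nu\tau^2H$.

By Lemma 2.2(i) and (3.9), $M^2-k_{n+1}=\tilde r_{n+1}^2(1+O(\tau^2H))$. Since $\Psi$ is convex in $k$,

$$\Psi(M,k_{n+1})-\Psi(M,k_n)\le\frac{k_{n+1}-k_n}{2\sqrt{M^2-k_{n+1}}}=\frac{k_{n+1}-k_n}{2\tilde r_{n+1}}+O(\tau^3H^2).\tag{3.13}$$

Finally, $-\partial_M\Psi=\frac k{2M^2}(1+O(\nu))$ in the range considered, so

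$$\Psi(M_{n+1},k_{n+1})-\Psi(M,k_{n+1})=\tfrac12T_n\ell_n+O(\nu\tau^2H^2).\tag{3.14}$$

We add (3.12)–(3.14), divide by $Y_n$, and use (3.10) together with $T_nX_n\le H^2/4$. This gives

$$\log\frac{Y_{n+1}}{Y_n}\le\frac{T_n}{H}\,\ell_n+O(\nu\tau^2H)\le\frac{1-\vartheta}4\,\tau^2H+e_n+O(\nu\tau^2H).$$

Consequently,

$$\log\frac{H_N}\beta\le\frac{1-\vartheta}4\,S+O(\nu S+1).\tag{3.15}$$

*Step 5: conclusion.* Recall that $M_N\ge\frac12K^{-11/20}$. We fix $\nu$ so small that (3.11) and (3.15) imply

$$H_N\lesssim\beta M_N^{-3/5},\qquad S\lesssim\log K .$$

By (3.8), $S\ge N\tau^2\beta/3$. Therefore

$$\frac{H_N}{M_N}\lesssim K^{-9/10+22/25}=K^{-1/50},\qquad N\gamma\lesssim K^{-1/10}\log K .$$

For large $K$, the last two conditions of (3.7) hold at $n=N$, so the first one fails. The bounds on $z_n$ follow from $|z_n|^2\le\nu M_n$. ∎

### 3.3. Non-stationary limits for weak damping

**Theorem 3.4 (Stagnation within the linear stability range).** *Let $\vartheta\in[0,1)$ and suppose that Assumption 2.1 holds. There is $K_0=K_0(\vartheta,L)$ with the following property. Let $C>0$, and let the constant damping $\eta$ and the fixed step $\tau$ satisfy*

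$$K_0\,\eta\varepsilon^2\le\tau\le\varepsilon/K_0 .$$

*Then, for all sufficiently large $R$, there is a nonempty open set of data $(u^0,v^0)\in H^1(\Omega_R)\times L^2(\Omega_R)$ for which $M_n\to0$ and $u^n\to u^*$ in $H^1$, with*

$$\mu(u^*)\neq0,\qquad E(u^*)\ge\tfrac34E(u^0).$$

*This set contains smooth data that satisfy the boundary conditions. On the annulus it contains such data that are radial, and for its radial elements the conclusion also holds with the quartic potential.*

*Proof.* Choose $K_0$ so large that Lemma 3.3 applies and

$$K^{-1/10}\le c_1/4,\qquad K^{-11/20}\le\kappa/8 .$$

Let $z_n,y_n,N$ be given by that lemma, and mark the scalars of the reduced scheme with hats. We keep $\tau,\eta,C$, and hence $N$, fixed and let $R\to\infty$.

Let $\phi(x)=\tanh((|x|-R)/\sqrt2)$, modified by a smooth radial cutoff so that $\phi=\pm1$ for $\pm(|x|-R)\ge R/4$. The modification can be taken exponentially small in $R$, together with its first two derivatives. Then

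$$E(\phi)=B+o(B),\qquad J(\phi)=B+o(B),\qquad \|\mu(\phi)\|=O(R^{-1/2}).$$

Choose smooth radial functions $\psi_1,\psi_2$ that are orthonormal in $L^2(\mathbb R^2)$ and compactly supported in $\{\frac54<|x|<2\}$. For $z\in\mathbb R^2$ put

$$(\Phi z)(x)=\frac{\sqrt B}R\;z\cdot(\psi_1,\psi_2)(x/R).$$

We have $\|\Phi z\|=\sqrt B\,|z|$, while $\|\nabla\Phi z\|$ and $\|\Phi z\|_{L^\infty}$ are $O(R^{-1/2}|z|)$. Also $\phi=1$ on the support of $\Phi z$, $f'(1)=2$, and $\mu$ is globally Lipschitz from $H^1$ to its dual. Together with Proposition 3.1(i), these facts show that, for fixed $z$, the relation $\|u-\phi-\Phi z\|_1=o(\sqrt B)$ implies

$$\|\mu(u)-2\Phi z\|_{-1}=o(\sqrt B),\qquad \frac{E(u)}B\to1+|z|^2,\qquad \frac{J(u)}B\to1 .\tag{3.16}$$

Take $u^0=\phi+\Phi z_0$ and $v^0=\Phi y_0$. We claim that, for each $n\le N$,

$$\|u^n-\phi-\Phi z_n\|_1+\|v^n-\Phi y_n\|+|r_n-\sqrt B\,\hat r_n|=o(\sqrt B).\tag{3.17}$$

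For $n=0$ this follows from (3.16). Assume it for some $n<N$. The operator $\mathcal A^{-1}$ maps the dual of $H^1$ to $H^1$ with norm bounded independently of $R$, and

$$\mathcal A^{-1}\Phi z=\frac{\Phi z}{1+\gamma}+o(\sqrt B)\quad\text{in }H^1 .$$

Inserting this and (3.16) into (2.3), we obtain

$$\tilde r_{n+1}/\sqrt B\to\hat r_n+\hat p_n,\qquad \|v^{n+1}-\Phi y_{n+1}\|_1=o(\sqrt B).$$

This gives the estimates for $u^{n+1}$ and $v^{n+1}$. It also shows that $p_n/\sqrt B$, $D_n/B$, and $s_{n+1}/\sqrt B$ converge to their reduced counterparts. Formula (2.2) then gives the estimate for $r_{n+1}$, which proves (3.17).

For large $R$, Lemma 3.3 and (3.16)–(3.17) yield

$$u^N\in\mathcal N_{\kappa/4},\qquad KM_N^2<c_1B,\qquad \max_{n\le N}E(u^n)<2B,\qquad E(u^0)<\tfrac76B .$$

By continuity, all nearby data satisfy the same relations with $\kappa/2$ in place of $\kappa/4$. Lemma 3.2 applies to these data with $m=N$, and $E(u^*)\ge J(u^*)\ge\frac78B$. This proves the assertions for the truncated potential.

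On the annulus, radial data produce radial iterates, and all of them have energy at most $2B$. For a radial function $u$ with this bound,

$$\operatorname{osc}G(u)\le\int_{R/2}^{2R}\Big(\frac12|u'|^2+F(u)\Big)\le\frac{2B}{\pi R}=4\sigma=G(3)-G(2).$$

For large $R$, the energy bound also forces $|u|<2$ at some point. Hence $|u^n|<3$ everywhere, for all $n$. The iterates never reach the truncated part of $F$, so they also solve the scheme with the quartic potential. ∎

### 3.4. Non-stationary limits for the adaptive algorithm

The preceding construction uses constant damping and a nonzero initial velocity. Neither is needed when the initial step is large. Put

$$h(\tau)=\frac{\tau^2}{1+\tau\eta}\ \text{ for constant damping},\qquad h(\tau)=\frac{\tau^2}{1+\alpha}\ \text{ for }\eta(t)=\alpha/t .$$

**Theorem 3.5 (Stagnation from rest).** *Let $\vartheta\in[0,1)$, $I_{\rm thr}\in(0,1)$, and $h_*>0$. There are $K_1\ge1$ and $c_2>0$, depending only on these three numbers, with the following property. Let $F$ be the quartic or a truncated potential, let $\Omega$ be a periodic cube of side at least $21\varepsilon$, and let the damping be constant or $\alpha/t$. Suppose that*

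$$h(\tau_{\min})\ge h_*\varepsilon^2,\qquad h(\tau_0)\ge K_1\varepsilon^2,\qquad 0<C\le c_2|\Omega|/\varepsilon^2 .$$

*Then there is a datum of the form $u^0=b+A\cos(kx_1/\varepsilon)$, $v^0=0$, for which the adaptive algorithm gives $M_n\to0$ and $u^n\to u^*$ in $H^1$, with*

$$\mu(u^*)\ne0,\qquad E(u^*)>E(u^0).$$

*Proof.* See Appendix A. ∎

**Remark 3.6.** In Theorem 3.5, and for the smooth radial data of Theorem 3.4, the quartic problem meets every assumption of the GL convergence theorem of [2] except ratio control. In both cases $a_n\to0$, and $\|\mu^n\|_{-1}$ tends to a positive number.

## 4. The step-size threshold

Fix $\varepsilon$, $C$, $\vartheta$, a truncated potential, and a constant damping $\eta$. Call a fixed step $\tau$ *reliable* if, on every periodic square and for all smooth data, some subsequence of $\{u^n\}$ converges in $H^1$ to a stationary point. Let

$$\tau^*=\sup\{\bar\tau:\ \text{every }\tau\in(0,\bar\tau]\text{ is reliable}\}.$$

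**Theorem 4.1 (Exact order of the threshold).** *Suppose that Assumption 2.1 holds and $\vartheta\in[\frac12,1)$. There is $K_*=K_*(\vartheta,L)$ such that, for all $\varepsilon,\eta,C>0$,*

$$\frac{2\vartheta}L\,\eta\varepsilon^2\le\tau^*\le K_*\,\eta\varepsilon^2 .$$

*Proof.* The lower bound is Proposition 2.3. If $\eta\le K_0^{-2}$, Theorem 3.4 shows that $\tau=K_0\eta$ is not reliable.

If $\eta>K_0^{-2}$, take $\tau=K_*\eta$ with $K_*\ge K_0$ so large that

$$h(\tau)\ge\tfrac12\min\{\tau^2,\tau/\eta\}\ge\tfrac12\min\{K_*^2K_0^{-4},K_*\}\ge K_1 .$$

Here $K_1$ corresponds to $h_*=1$ and $I_{\rm thr}=\frac12$. Theorem 3.5 applies with $\tau_{\min}=\tau_{\max}=\tau$ on every sufficiently large square, so this step is not reliable. ∎

**Remark 4.2.** Setting $a_n\equiv1$ in (2.1) gives the semi-implicit scheme without an auxiliary variable. In one step its total energy $E(u^n)+\frac12\|v^n\|^2$ changes by $\mathcal R_n-D_n$. Under Assumption 2.1, this is nonpositive when $\tau\le2\eta\varepsilon^2/L$. By Theorem 4.1, a domain-independent guarantee for SF-SAV-E can exceed this restriction only by a factor depending on $\vartheta$ and $L$. By comparison, that semi-implicit scheme is linearly stable at $u=\pm1$ for all $\tau<\sqrt2\,\varepsilon$, however weak the damping.

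## 5. Conclusion

We have shown that modified-energy stability does not make SF-SAV-E unconditionally convergent to stationary points, for any relaxation weight in $[0,1)$. For a truncated GL potential, constant damping, and $\vartheta\ge\frac12$, the domain-independent step-size threshold has exact order $\eta\varepsilon^2$.

The constants $K_0$ and $K_1$ are not optimized and deteriorate as $\vartheta\to1$, so the results do not conflict with the experiments in [2]. The domain size in Theorem 3.4 depends on $\tau$ and $\eta$. The threshold for a fixed domain and fixed $\eta$ as $\varepsilon\to0$ therefore remains open. So do the sharp threshold for damping $\alpha/t$ and the corresponding questions for the conserved Swift–Hohenberg model.

## Appendix A. Proof of Theorem 3.5

The first step of the scheme will carry the mean of $u$ from $1$ to about $0$ at almost no cost in modified energy. A shooting argument of Ważewski type keeps the mean there, while the other modes exhaust the modified energy.

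**Setting.** The side of $\Omega$ is at least $21$, so there is an admissible wave number $k\in[0.6,0.9]$. The scheme preserves the class of $2\pi/k$-periodic functions of $x_1$, and we work in this class. Dividing $E$, $C$, $r_n^2$, and all inner products by $|\Omega|$ does not change the scheme, so integrals become averages. Implied constants now depend only on $\vartheta,I_{\rm thr},h_*$.

Write $u=m+w$, where $m$ is the mean, and let $\bar\mu$ be the mean of $\mu(u)$. The eigenvalues $j^2k^2-1$ of the Hessian of $E$ at $0$ are bounded away from zero, and $H^1\subset L^\infty$ in this class. We can therefore choose first $m_*>0$ and then $w_*>0$ so small that the convex set

$$\mathcal Q=\{m+w:\ |m|\le2m_*,\ \|w\|_1\le2w_*\}$$

has the following properties.

- (Q1) On $\mathcal Q$, $|u|\le\frac12$ and $\|u\|_1\lesssim\|\mu(u)\|_{-1}\lesssim1$. In particular, $E\ge9/64$, $\partial_m\bar\mu\le-\frac14$, and $\bar\mu$ is Lipschitz.
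- (Q2) If $u\in\mathcal Q$ and $|m|\ge m_*/2$, then $|\bar\mu|\gtrsim1$.
- (Q3) Within $\mathcal Q$, $\ \inf_{|m|\le m_*/2}E-\sup_{|m|\ge m_*}E\gtrsim1$.

Let $A>0$ be small, and set $K_1=A^{-6}$ and $c_2=A^3$. Since $I_0=1$, the step $\tau_1\ge\tau_0$ does not depend on the datum. We have $h_0\ge A^{-6}$, and $\tau_{n+1}^2\ge h_n\ge h_*$ for all $n$.

Put $d_n=m_{n+1}-m_n$. If $u^n\in\mathcal Q$, the Poincaré inequality gives

$$\|w^{n+1}-w^n\|_1\lesssim\sqrt{D_n},\qquad p_n=\frac{\bar\mu_nd_n}{2s_n}+O(\sqrt{D_n}).\tag{A.1}$$

**Lemma A.1 (A monotone quantity).** *Let $Z_n=s_n+M_n-r_n$. If $u^n,u^{n+1}\in\mathcal Q$ and $M_n\le\frac14$, then $Z_{n+1}\le Z_n$.*

*Proof.* The potential is concave on $[-\frac12,\frac12]$, so $\mathcal R_n\le D_n/2$ and $s_{n+1}-s_n\le p_n+D_n/(4s_n)$. The function $r\mapsto(r^2+\frac12\|v^{n+1}\|^2)^{1/2}-r$ is nonincreasing. Lemma 2.2(i) and $M_n\le s_n$ therefore give

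$$M_{n+1}-r_{n+1}\le\sqrt{M_n^2-D_n}-\tilde r_{n+1}\le M_n-r_n-p_n-\frac{D_n}{2s_n}.$$

Adding the two inequalities proves the lemma. ∎

**Lemma A.2 (Finite length).** *Let $\varrho>0$ and $M_{n_1}\le\frac14$. Suppose that $u^n\in\mathcal Q$ and $\|u^n\|_1\ge\varrho$ for $n_1\le n<n_2\le\infty$. Then*

$$\sum_{n_1\le n<n_2}\sqrt{D_n}\lesssim_\varrho\sqrt{M_{n_1}} .$$

*If $n_2=\infty$, then $M_n\to0$.*

*Proof.* Constants in this proof may depend on $\varrho$, and we consider only steps in the given range. Lemma 2.2(iv) and (Q1) give $|\tilde r_{n+1}|\lesssim\sqrt{D_n}$. By Lemma 2.2(i) and (A.1),

$$M_n\lesssim|d_n|+\sqrt{D_n}.$$

Call step $n$ *quiet* if $\sqrt{D_n}<\nu M_n$, where $\nu$ is a small constant. A quiet step has $|d_n|\gtrsim M_n$.

We claim that $d_n$ and $d_{n+1}$ have the same sign when both steps are quiet. Suppose that $d_n>0>d_{n+1}$; the other case is symmetric. The means of $v^{n+1}$ and $v^{n+2}$ then have opposite signs and differ by at most $\sqrt{2D_{n+1}}$. With (A.1), this gives $\|v^{n+1}\|\lesssim\nu M_n$, and hence $\|v^n\|\lesssim\nu M_n$. The equality case of Lemma 2.2(ii) gives $M_{n+1}^2\ge(1-\nu^2)M_n^2$. For small $\nu$ and $j\in\{n,n+1\}$, it follows that

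$$r_j\ge M_n/2,\qquad p_j=\tilde r_{j+1}-r_j\le-M_n/3 .$$

By (A.1), $\bar\mu_jd_j<0$ for both values of $j$, so $\bar\mu_n<0<\bar\mu_{n+1}$. However, (Q1) gives

$$\bar\mu_{n+1}-\bar\mu_n\le-d_n/4+O(\nu M_n)<0 .$$

This contradiction proves the claim, and we now fix $\nu$.

For $\lambda=2^{-i}M_{n_1}$, the indices with $\lambda/2<M_n\le\lambda$ form an interval on which $\sum D_n\lesssim\lambda^2$. This interval contains $O(1)$ steps that are not quiet. During a run of quiet steps, $m_n$ moves monotonically within $[-2m_*,2m_*]$, with increments $\gtrsim\lambda$. The interval therefore contains $O(1/\lambda)$ steps, and the Cauchy–Schwarz inequality gives $\sum\sqrt{D_n}\lesssim\sqrt\lambda$ on it. Steps with $M_n=0$ contribute nothing. Summing over $i$ proves the estimate, and the finiteness of each interval proves the last assertion. ∎

**The first step.** For $\zeta\in[0,16]$, let $u^0=b+A\cos kx_1$ and $v^0=0$, where $b=b(\zeta)=1+O(A^2)$ is the continuous solution of

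$$\bar\mu_0=b\big(b^2-1+\tfrac32A^2\big)=\zeta/h_0 .$$

Then

$$\mu^0=\zeta/h_0+(k^2+2)A\cos kx_1+O(A^2),\qquad M_0^2=s_0^2=\tfrac14(k^2+2)A^2+O(A^3),$$

and the error term in $\mu^0$ has mean zero. We take $A$ so small that $M_0<I_{\rm thr}/4$.

The first step of (2.1) reads

$$\delta^0=-a_0(h_0^{-1}-\Delta)^{-1}\mu^0,\qquad \frac1{a_0}=1+\frac{\langle\mu^0,(h_0^{-1}-\Delta)^{-1}\mu^0\rangle}{2s_0^2}=1+\Lambda+O(A),$$

where $\Lambda=1+2/k^2<6.6$. Thus $a_0\ge\frac18$ for small $A$, and

$$m_1=b-a_0\zeta,\qquad w^1=\frac A{1+\Lambda}\cos kx_1+O(A^2)\ \text{ in }H^1.\tag{A.2}$$

In particular, $m_1>m_*$ for $\zeta=0$ and $m_1<-m_*$ for $\zeta=16$.

**Confinement of $w$.** For small $A$ we have

$$|m_j|\le2m_*\ \text{ for }1\le j\le n\quad\Longrightarrow\quad u^j\in\mathcal Q\ \text{ for }1\le j\le n .\tag{A.3}$$

Otherwise, let $j\ge1$ be the first index with $\|w^j\|_1>2w_*$, and let $i\in[1,j)$ be the last index with $\|w^i\|_1\le w_*$. Lemma A.2 applies to the steps strictly between $i$ and $j$, with $\varrho=w_*$. Since $D_i\le M_0^2$, (A.1) gives $\|w^j\|_1\le w_*+O(\sqrt A)$, a contradiction.

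**Shooting on the mean.** Let $\mathcal U_\pm$ be the set of $\zeta\in[0,16]$ for which there is $n\ge1$ with

$$\pm m_n>m_*,\qquad |m_j|<2m_*\ \text{ for }1\le j<n .$$

We have $0\in\mathcal U_+$ and $16\in\mathcal U_-$. For such $\zeta$ and $n$, (A.3) gives $I_j\le\frac83M_0<I_{\rm thr}$ for $1\le j<n$. The adaptive rule is continuous at these states, so both sets are open in $[0,16]$.

They are also disjoint. Suppose, for instance, that $m_n>m_*$ and $m_{n'}<-m_*$, where $1\le n<n'$ and $|m_j|<2m_*$ for $1\le j<n'$. For $n\le j<n'$, Lemma A.1 gives

$$s_j\le Z_j\le Z_n\le s_n+M_0 .$$

For small $A$, (Q3) forces $|m_j|>m_*/2$. Then (Q2) and (A.1) give $|d_j|\lesssim|p_j|+\sqrt{D_j}\lesssim A$. The mean therefore cannot change sign between $n$ and $n'$, a contradiction.

Since $[0,16]$ is connected, some $\zeta$ belongs to neither set. For this $\zeta$, we have $|m_n|\le m_*$ and $u^n\in\mathcal Q$ for all $n\ge1$.

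**The limit.** On $\mathcal Q$,

$$E(u)-E(0)=\tfrac12\|\nabla u\|^2-\tfrac12\|u\|^2+\tfrac14\|u\|_{L^4}^4 .$$

Using (A.2) and $|m_1|\le\frac12$, we get

$$E(u^1)\le E(0)-\frac{1-k^2}{4(1+\Lambda)^2}A^2+O(A^3).$$

Moreover, $M_1-r_1\le\|v^1\|\lesssim1/\tau_1\le A^3$. For small $A$, Lemma A.1 now yields

$$s_n\le Z_1<\sqrt{E(0)+C}\qquad\text{for all }n\ge1 .$$

Hence $\|u^n\|_1\ge\varrho$ for some $\varrho>0$ and all $n\ge1$. By Lemma A.2 and (A.1), $M_n\to0$ and $w^n\to w^\infty$ in $H^1$.

The sequence $Z_n$ converges and $0\le Z_n-s_n\le M_n$, so $E(u^n)$ converges. Also $|d_n|\le\sqrt2\,\tau_{\max}M_n\to0$. The limit points of $\{m_n\}$ thus form an interval on which $m\mapsto E(m+w^\infty)$ is constant. This function is strictly concave by (Q1), so the interval is a single point.

Therefore $u^n\to u^*\in\mathcal Q$ in $H^1$, with $\|u^*\|_1\ge\varrho$. By (Q1), $\mu(u^*)\neq0$ and $E(u^*)\ge9/64>E(u^0)$. ∎
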